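# Fitting Latent Supervised Clustering With the Check Loss at the Rate of the Quadratic Loss

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Latent supervised clustering finds subpopulations by fusing subject-specific regression coefficients. Its robust version uses the check loss, for which the known optimization error after $t$ iterations on $n$ subjects is of order $n/t$. In this article, we propose a smoothing algorithm with a variable diagonal metric and prove that its objective value is bounded by an average of kernel-smoothed objectives, with no additional distance term. If the responses have bounded densities, the expected error for the check loss is $O(n/t^2+\mathrm{df}/t)$, where $\mathrm{df}$ is the expected number of free parameters in the fitted model. Relative to the true parameter, the second term disappears. For bounded $\mathrm{df}$, the iteration count drops from $O(n/\varepsilon)$ to $O(\sqrt{n/\varepsilon}+1/\varepsilon)$. No strong convexity, error bound or eigenvalue condition is needed. We also show that both terms are necessary for local methods, and that the original algorithm does not attain this rate.

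**KEYWORDS:** Accelerated proximal method; Area convexity; Convolution smoothing; Fusion penalty; Quantile regression

## 1. Introduction

Patients who receive the same treatment often fall into groups with different responses, and the groups are seldom known beforehand. Chen, Tran-Dinh, Kosorok, and Liu (2021), hereafter CTKL, proposed latent supervised clustering (LSC) to discover them. Every subject has its own coefficients, and a fusion penalty merges these into clusters. CTKL favor the check loss because it limits the influence of misassigned subjects.

This robustness has a computational price. Theorem 3.1 of CTKL gives the rate $O(1/t^2)$ for the quadratic loss. For the check loss, their Theorem 3.2 gives at best

$$
O\Big(\frac{L_fR^2/\eta_1+n\eta_1}{t}\Big),\tag{1}
$$

where $L_f$ is the squared spectral norm of the design, $R$ is the Euclidean distance to a solution, and $\eta_1$ is the initial smoothing parameter. When the coefficients start at a distance of order one from their optimal values, $R^2$ is of order $n$, and (1) is no better than $n/t$.

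Various related methods have been studied. Smoothing and primal-dual algorithms share the order $1/t$ (Nesterov 2005; Chambolle and Pock 2011; Tran-Dinh 2017), which is optimal for bilinear saddle point problems in the worst case (Ouyang and Xu 2021). Later improvements of constants and inner-loop costs include Jang, Das Gupta, and Ryu (2023) and Li and Wang (2026), both for smooth losses. Restarted methods converge linearly on polyhedral problems (Xu et al. 2016; Applegate et al. 2023). However, their rates involve error-bound constants that can be arbitrarily poor for bounded designs.

Other work exploits the fact that few residuals lie near the kink of the loss. Portnoy and Koenker (1997) used this for preprocessing in low dimensions. The closest rate analysis is that of Shalev-Shwartz and Zhang (2013), who counted small residuals to sharpen the bounds for dual coordinate ascent under a strongly convex penalty. Convolution smoothing with bandwidth $h$ is also known to have population bias $O(h^2)$ (Fernandes, Guerre, and Horta 2021; Tan, Wang, and Zhou 2022). Inserting this bias into the usual accelerated bound gives $n/(ht^2)+nh^2$, whose minimum is only of order $nt^{-4/3}$.

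In this article, we remove the term $n/(ht^2)$ by letting each observation contribute to the proximal metric in proportion to its current curvature. This device adapts the area-convex regularizers of Sherman (2017) and Jambulapati, Sidford, and Tian (2019), which give $O(1/t)$ rates for box-simplex games; see also Cohen, Sidford, and Tian (2021) and Jambulapati and Tian (2023). We combine it with predicted gradients (Rakhlin and Sridharan 2013) evaluated at running averages (Cutkosky 2019).

We make three contributions. First, we prove a deterministic oracle inequality for general convex losses and penalties, allowing inexact proximal steps. Second, we derive the rate $n/t^2+\mathrm{df}/t$ for the check loss. To our knowledge, no rate of this kind was known without a curvature assumption on the objective. Third, we give lower bounds for both terms and for the algorithm of CTKL.

Section 2 sets up the problem. Section 3 presents the algorithm and its rates, and Section 4 gives the lower bounds. Section 5 discusses limitations. All proofs are in the supplementary materials at the end.

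## 2. Methodology

Subject $i$ has a response $y_i$, covariates $x_i\in\mathbb R^p$ with individual coefficients $\beta_i$, and covariates $z_i\in\mathbb R^q$ with common coefficients $\gamma$. Collect the coefficients in $\zeta$, define $a_i$ by $a_i^T\zeta=x_i^T\beta_i+z_i^T\gamma$, and put $r_i(\zeta)=y_i-a_i^T\zeta$. LSC minimizes

$$
\phi(\zeta)=\sum_{i=1}^n\ell(r_i(\zeta))+J(\zeta),\qquad J(\zeta)=\lambda\sum_{i<j}w_{ij}\|\beta_i-\beta_j\|_1,\tag{2}
$$

where $\ell$ is the quadratic loss $r^2/2$ or the check loss $\rho_\tau(r)=(\tau-1)r+\max(r,0)$.

Our analysis allows arbitrary vectors $a_i$ with $A=\max_i\|a_i\|_1>0$, and any convex $\ell:\mathbb R\to\mathbb R$ of polynomial growth. The penalty may be any closed proper convex function that is finite at the initial point $\zeta^{(0)}$. For the probabilistic statements, we treat the design as fixed and use the following condition.

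**Condition (D).** Given the other responses, each $y_i$ has a density bounded by $\kappa$.

Independent Gaussian errors, as in the simulations of CTKL, satisfy (D). No moments or lower bounds on the density are required, and the regression model may be misspecified.

Let $\psi(x)=e^x/(1+e^x)^2$ be the logistic density. For $h>0$ and $s\in[0,1]$, define

$$
\ell_h(r)=\int\ell(r+hx)\psi(x)\,dx,\qquad \chi_h=h^2\ell_h'',\qquad W_h(r,s)=\ell_h(r)-s\chi_h(r).
$$

For the check loss, $\ell_h$ is the logit-type loss of CTKL with $\eta=2h$, and

$$
D_h(r):=\ell_h(r)-\rho_\tau(r)=h\log(1+e^{-|r|/h}).\tag{3}
$$

Our surrogate is $W_h$. The term subtracted from $\ell_h$ will supply the proximal metric, and the next lemma shows that what remains is still a convex upper bound for $\ell$.

**Lemma 2.1.** Let $h>0$ and $s\in[0,1]$.

(a) We have $\ell\le W_h(\cdot,s)\le\ell_h$ and $0\le\partial_r^2W_h\le 3\chi_h/(2h^2)$. Moreover, $W_h(r,s)$ is nondecreasing in $h$.

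(b) We have $|\chi_h'|\le\chi_h/h$, and hence $\chi_h(r')\le e^{|r'-r|/h}\chi_h(r)$. Moreover, $\chi_h(r)/h$ is nondecreasing in $h$.

## 3. Algorithms

### 3.1. Model Reformulation

Fix $b>0$, and put $B=bA$ and $\mathcal B=\{\zeta:\|\zeta-\zeta^{(0)}\|_\infty\le b\}$. Section 3.3 removes the need to choose $b$. For each observation, define

$$
\|u\|_{[i]}^2=\frac1{bB}\sum_j|a_{ij}|u_j^2,\qquad s_i(v)=\|v-\zeta^{(0)}\|_{[i]}^2 .
$$

The Cauchy–Schwarz and triangle inequalities give, for all $u$ and all $v,v'\in\mathcal B$,

$$
|a_i^Tu|\le B\|u\|_{[i]},\qquad 0\le s_i(v)\le1,\qquad |s_i(v)-s_i(v')|\le2\|v-v'\|_{[i]}\le4.\tag{4}
$$

We use the parameters

$$
\mu_t=\frac{t(t+1)}2,\quad M_t=\sum_{k=1}^t\mu_k=\frac{t(t+1)(t+2)}6,\quad \alpha_t=\frac{\mu_t}{M_t}=\frac3{t+2},\quad h_t=18B\alpha_t .
$$

At iteration $t$, the loss is replaced by

$$
F_t(\zeta;v)=\sum_{i=1}^nW_{h_t}\big(r_i(\zeta),s_i(v)\big).
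$$

For $v\in\mathcal B$, this function is convex in $\zeta$. Gradients of $F_t$ are always taken in $\zeta$.

### 3.2. Algorithmic Design and Convergence Properties

**Algorithm 1** (Curvature-weighted accelerated smoothing). Choose $c\ge0$ and set $\epsilon_t=c/(t+1)^3$, $v^{(0)}=\zeta^{(0)}$ and $\bar g^{(0)}=0$. For $t=1,2,\ldots$:

- **Step 1.** Put $\hat\zeta^{(t)}=(1-\alpha_t)\zeta^{(t-1)}+\alpha_tv^{(t-1)}$ and $\hat g^{(t)}=\nabla F_t(\hat\zeta^{(t)};v^{(t-1)})$. Form the diagonal quadratic form
$$
|u|_t^2=\sum_i\chi_{h_t}\big(r_i(\hat\zeta^{(t)})\big)\|u\|_{[i]}^2 .
$$
- **Step 2.** Find $v^{(t)}\in\mathcal B$ with $Q_t(v^{(t)})\le\min_{\mathcal B}Q_t+\epsilon_t$, where
$$
Q_t(v)=\big\langle(1-\alpha_t)\bar g^{(t-1)}+\alpha_t\hat g^{(t)},v\big\rangle+|v-\zeta^{(0)}|_t^2+J(v).
$$
- **Step 3.** Put $\zeta^{(t)}=(1-\alpha_t)\zeta^{(t-1)}+\alpha_tv^{(t)}$.
- **Step 4.** Put $g^{(t)}=\nabla F_t(\zeta^{(t)};v^{(t)})$ and $\bar g^{(t)}=(1-\alpha_t)\bar g^{(t-1)}+\alpha_tg^{(t)}$.

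Each iteration uses two gradients and one inexact proximal step. The following theorem holds for every dataset.

**Theorem 3.1.** For every $t\ge1$ and every $\zeta\in\mathcal B$,

$$
\phi(\zeta^{(t)})\le\sum_{k=1}^t\frac{\mu_k}{M_t}\sum_{i=1}^n\ell_{h_k}(r_i(\zeta))+J(\zeta)+\frac{2c}{t^2}.\tag{5}
$$

Apart from the tolerance, the whole optimization error is thus bounded by the smoothing bias at the comparison point.

#### 3.2.1. Convergence for a Quadratic Loss

Here $\ell_h-\ell=\pi^2h^2/6$, which leads to the following benchmark.

**Corollary 3.1.** For the quadratic loss and every $\zeta\in\mathcal B$,

$$
\phi(\zeta^{(t)})-\phi(\zeta)\le\frac{120^2nB^2+2c}{t^2}.
$$

#### 3.2.2. Convergence for the Check Loss

Whenever we refer to a minimizer, we assume that one exists for all responses, as is the case in (2). Let $\zeta^*$ be the minimizer of least Euclidean norm, and let $N_0=\#\{i:r_i(\zeta^*)=0\}$. This count is the usual measure of degrees of freedom in quantile regression (Li and Zhu 2008). We now state our main result.

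**Theorem 3.2.** Let $\ell=\rho_\tau$ and $t\ge1$.

(i) Suppose that $\zeta\in\mathcal B$ and $N,\kappa\ge0$ satisfy $\#\{i:|r_i(\zeta)|\le s\}\le N+2\kappa ns$ for all $s\ge0$. Then

$$
\phi(\zeta^{(t)})-\phi(\zeta)\le\frac{120^2\kappa nB^2+2c}{t^2}+\frac{57BN}{t}.
$$

(ii) Assume (D), and let $\zeta^\circ$ be any nonrandom vector, such as the true parameter. Even if $J$ and $\zeta^{(0)}$ depend on the responses,

$$
E\Big[\big(\phi(\zeta^{(t)})-\phi(\zeta^\circ)\big)_+\,I(\zeta^\circ\in\mathcal B)\Big]\le\frac{120^2\kappa nB^2+2c}{t^2}.
$$

(iii) Assume (D), and suppose that $J$ does not depend on the responses. Then

$$
E\Big[\big(\phi(\zeta^{(t)})-\phi(\zeta^*)\big)\,I(\zeta^*\in\mathcal B)\Big]\le\frac{120^2\kappa nB^2+2c}{t^2}+\frac{57B\,E N_0}{t}.\tag{6}
$$

In LSC, if $\beta_1^*,\ldots,\beta_n^*$ form $K$ clusters, then $N_0\le Kp+q$ almost surely.

Part (i) with $N=n$ and $\kappa=0$ gives the order $1/t$ for arbitrary data. Under (D), the same iterates satisfy the bound of Corollary 3.1 with $n$ replaced by $\kappa n$, and only the interpolated observations contribute at order $1/t$. The algorithm uses neither $\kappa$ nor $N_0$.

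*Remark 1.* CTKL use tolerances of order $t^{-5}$ for the quadratic loss and $t^{-4}$ for the check loss. For our subproblem, order $t^{-3}$ suffices in both cases.

*Remark 2.* Our bounds measure distance in the maximum norm, so (1) can be smaller when few coordinates need to move. Running both algorithms and keeping the better iterate gives both guarantees.

#### 3.2.3. Evaluating the Proximal Step

In LSC, Steps 1, 3 and 4 cost $O(n(p+q))$ operations. Step 2 is explicit in $\gamma$ and splits into $p$ problems in $\beta$. Each consists of a graph total variation penalty plus univariate convex quadratics on intervals. Like the unweighted proximal step of CTKL, these reduce to minimum cuts, with logarithmic dependence on the accuracy (Hochbaum 2001; Chambolle and Darbon 2009). As in (1), our theorems count outer iterations.

### 3.3. Finding the Radius

Fix $h,\delta>0$. In stage $j=0,1,\ldots$, run Algorithm 1 from $\zeta^{(0)}$ for $t_j=2^j$ iterations, with $b=t_jh/A$ and $c=\delta t_j^2/2$. Keep the best stage output found so far. Write $R_\infty=\|\zeta^*-\zeta^{(0)}\|_\infty$.

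**Corollary 3.2.** Let $\ell=\rho_\tau$, assume (D), and suppose that $J$ and $\zeta^{(0)}$ do not depend on the responses. After at most $1+4AR_\infty/h$ iterations in total, the retained point $\tilde\zeta$ satisfies

$$
E\big[\phi(\tilde\zeta)-\phi(\zeta^*)\big]\le120^2\kappa nh^2+57h\,EN_0+\delta .
$$

In particular, if $EN_0\le\mathrm{df}$, suitable $h$ and $\delta$ give expected error at most $\varepsilon$ within

$$
O\Big(1+AR_\infty\Big(\sqrt{\frac{\kappa n}{\varepsilon}}+\frac{\mathrm{df}}{\varepsilon}\Big)\Big)\tag{7}
$$

iterations, without knowledge of $R_\infty$.

For comparison, (1) with the best $\eta_1$ gives $O(\sqrt{nL_f}\,R/\varepsilon)$. When $A$, $R_\infty$, $\kappa$, $\mathrm{df}$ and $\varepsilon$ are of order one and $R\asymp\sqrt n$, that count is at least of order $n$, whereas (7) is $O(\sqrt n)$.

## 4. Analysis of Examples

Throughout this section, $\tau=1/2$. We first show that neither term of (6) can be improved in order by a local method.

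Take $J=0$, and join observation $i$ to coordinate $j$ if $a_{ij}\ne0$. An output has *reach* $t$ if each of its coordinates depends only on responses within graph distance $2t$. It may be randomized and may depend on the design arbitrarily. Starting from zero, $t$ gradient evaluations combined with coordinatewise operations give reach $t$. With Step 2 solved coordinatewise, $t$ iterations of Algorithm 1 give reach $2t$.

The next two examples have $T=t+1$ layers of $m$ observations each, so $n=mT$. The errors are independent and uniform on $[-1,1]$. All true coefficients equal an unknown sign $\sigma\in\{-1,1\}$. We take $\zeta^{(0)}=0$ and $b=3$, so that $\kappa=1/2$ and $B=6$.

**Example 1.** Layer $l$ has one coefficient $\zeta_l$. Its observations have fitted value $\zeta_l-\zeta_{l-1}$, with $\zeta_0=0$.

**Example 2.** Layer $l$ has $m$ coefficients $\zeta_{lk}$ with mean $\bar\zeta_l$. Observation $(l,k)$ has fitted value $\zeta_{lk}-\bar\zeta_{l-1}$, with $\bar\zeta_0=0$.

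**Proposition 4.1.** Fix $t\ge1$ and let $m$ be sufficiently large. In each example, for every output $\zeta$ of reach $t$, there is a sign $\sigma$ such that with probability at least $1/3$ we have $\zeta^*\in\mathcal B$ and

- in Example 1, $N_0\le T$ and $\phi(\zeta)-\phi(\zeta^*)\ge n/(5T^2)$;
- in Example 2, $N_0=n$ and $\phi(\zeta)-\phi(\zeta^*)\ge N_0/(3T)$.

The last example shows that (6) does not follow from a sharper analysis of the original iteration.

**Example 3.** Given $\eta_1>0$ and $t\ge1$, take a scalar $\zeta$ with $a_i=1$, $\zeta^{(0)}=1$ and $J(\zeta)=n|\zeta|/(10\eta_1t)$. The responses are independent and symmetric, with $|y_i|$ uniform on $[\eta_1+2,\eta_1+3]$.

**Proposition 4.2.** In Example 3, run the algorithm of CTKL with Huber smoothing, exact proximal steps and no restarts. With probability tending to one as $n\to\infty$, we have $\zeta^*=0$, $N_0=0$, and an error of at least $n/(40\eta_1t)$ after $t$ iterations.

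On the same event, Theorem 3.2(ii) with $\zeta^\circ=0$ and $b=1$ bounds the expected error of Algorithm 1 by $O(n/t^2)$.

## 5. Discussion

For responses with bounded densities, the check loss can be optimized at the rate of the quadratic loss, apart from a term proportional to the size of the fitted model. The gain comes from the distribution of the residuals, and we do not claim a better exponent for arbitrary data.

Several limitations remain. The constants are large and unoptimized, and we have not studied numerical performance. Theorem 3.2(iii) requires fusion weights obtained from the covariates or from an independent pilot sample, although parts (i) and (ii) allow any weights fixed before the run. Proposition 4.1 concerns local methods on general designs. Whether a nonlocal method of similar cost can remove the term $\mathrm{df}/t$ is left open.

## Supplementary Materials

### S.1. Proof of Lemma 2.1

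Direct differentiation gives $|\psi'|\le\psi$ and $\psi''=\psi-6\psi^2$. Since $\psi\le1/4$ and $\int\psi''=0$, the function

$$
\psi_s=\psi-s\psi''=(1-s)\psi+6s\psi^2
$$

is an even probability density with $\psi_s\le3\psi/2$. Differentiating the convolution twice gives $\chi_h(r)=\int\ell(r+hx)\psi''(x)\,dx$. Therefore

$$
W_h(r,s)=\int\frac{\ell(r+hx)+\ell(r-hx)}2\,\psi_s(x)\,dx .
$$

By convexity, the fraction is at least $\ell(r)$ and is nondecreasing in $h$. The same holds for $W_h$.

Let $\nu$ be the nonnegative measure $\ell''$. Then

$$
\frac{\chi_h(r)}h=\int\psi\Big(\frac{r-z}h\Big)\nu(dz),\qquad \partial_r^2W_h(r,s)=\frac1h\int\psi_s\Big(\frac{r-z}h\Big)\nu(dz).
$$

These formulas give $\chi_h\ge0$ and the rest of (a). Part (b) follows from the first formula, because $|\psi'|\le\psi$ and $\psi(x)$ decreases in $|x|$. ∎

### S.2. Proof of Theorem 3.1

The points $v^{(t)}$, $\zeta^{(t)}$ and $\hat\zeta^{(t)}$ all lie in $\mathcal B$. Write $\Delta_t=v^{(t)}-v^{(t-1)}$ and $\chi_{ti}(\zeta)=\chi_{h_t}(r_i(\zeta))$. Define the prediction error

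$$
\mathcal E_t(v)=\alpha_t\langle g^{(t)}-\hat g^{(t)},v\rangle+\sum_i\big[\chi_{ti}(\zeta^{(t)})-\chi_{ti}(\hat\zeta^{(t)})\big]s_i(v).
$$

**Step 1: the prediction error is small.** We claim that

$$
|\mathcal E_t(v)-\mathcal E_t(v^{(t)})|\le\tfrac14|\Delta_t|_t\,|v-v^{(t)}|_t\qquad(v\in\mathcal B).\tag{8}
$$

Fix $i$, and put $h=h_t$, $\chi=\chi_{ti}(\hat\zeta^{(t)})$, $d=\|\Delta_t\|_{[i]}\le2$ and $d'=\|v-v^{(t)}\|_{[i]}$. Since $\zeta^{(t)}-\hat\zeta^{(t)}=\alpha_t\Delta_t$, (4) shows that $r=r_i(\zeta^{(t)})$ and $\hat r=r_i(\hat\zeta^{(t)})$ differ by at most $hd/18\le h/9$. By Lemma 2.1(b), $\chi_h\le e^{1/9}\chi\le9\chi/8$ between them. The contribution of observation $i$ to (8) through the sum in $\mathcal E_t$ is thus at most

$$
\frac{9\chi}{8h}\cdot\frac{hd}{18}\cdot2d'=\frac{\chi dd'}8 .
$$

For the gradient term, we change first $r$ and then $s$. Lemma 2.1 and (4) give

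$$
\big|\partial_rW_h(r,s_i(v^{(t)}))-\partial_rW_h(\hat r,s_i(v^{(t-1)}))\big|
\le\frac{27\chi}{16h^2}\cdot\frac{hd}{18}+2d\,\frac{\chi}h=\frac{67\chi d}{32h}.
$$

This is multiplied by $\alpha_t|a_i^T(v-v^{(t)})|\le hd'/18$, so its contribution is at most $67\chi dd'/576\le\chi dd'/8$. Summing over $i$ and applying the Cauchy–Schwarz inequality proves (8).

**Step 2: the metric grows slowly.** We claim that

$$
M_t|u|_t^2\le4M_{t-1}|u|_{t-1}^2\qquad(t\ge2).\tag{9}
$$

We have $\hat\zeta^{(t)}-\hat\zeta^{(t-1)}=\alpha_t(v^{(t-1)}-\zeta^{(t-1)})+\alpha_{t-1}\Delta_{t-1}$. Each residual therefore changes by at most $4B\alpha_{t-1}=2h_{t-1}/9$. By Lemma 2.1(b),

$$
\chi_{ti}(\hat\zeta^{(t)})\le\frac{\alpha_t}{\alpha_{t-1}}\chi_{t-1,i}(\hat\zeta^{(t)})\le\frac{\alpha_t}{\alpha_{t-1}}e^{2/9}\chi_{t-1,i}(\hat\zeta^{(t-1)}).
$$

Now (9) follows from $M_t\alpha_t/(M_{t-1}\alpha_{t-1})=\mu_t/\mu_{t-1}\le3$ and $3e^{2/9}\le27/7<4$.

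**Step 3: an estimate sequence.** Let $H_k(v)=F_k(\zeta^{(k)};v^{(k)})+\langle g^{(k)},v-\zeta^{(k)}\rangle$. This is an affine minorant of $F_k(\cdot\,;v^{(k)})$. For $v\in\mathcal B\cap\operatorname{dom}J$, define

$$
G_t(v)=\sum_{k=1}^t\mu_k\big[H_k(v)+J(v)-J(v^{(k)})\big]-M_tF_t(\zeta^{(t)};v).
$$

We have $M_t\bar g^{(t)}=\sum_{k\le t}\mu_kg^{(k)}$. Also, $-F_t(\zeta^{(t)};v)$ equals $\sum_i\chi_{ti}(\zeta^{(t)})s_i(v)$ plus a constant. Hence $G_t-M_t(Q_t+\mathcal E_t)$ is constant in $v$.

Evaluating $Q_t$ at the midpoint of $v$ and $v^{(t)}$ gives

$$
Q_t(v^{(t)})-\epsilon_t\le\tfrac12Q_t(v)+\tfrac12Q_t(v^{(t)})-\tfrac14|v-v^{(t)}|_t^2 .
$$

Thus $Q_t(v)-Q_t(v^{(t)})\ge\frac12|v-v^{(t)}|_t^2-2\epsilon_t$. Put $P_t=G_t(v^{(t)})-M_t|\Delta_t|_t^2/16$. Using (8) and $xy/4\le x^2/16+y^2/4$, we obtain

$$
G_t(v)\ge P_t+\tfrac14M_t|v-v^{(t)}|_t^2-2M_t\epsilon_t.\tag{10}
$$

For $t\ge2$, Lemma 2.1(a) gives $F_{t-1}(\zeta^{(t-1)};v^{(t)})\ge F_t(\zeta^{(t-1)};v^{(t)})\ge H_t(\zeta^{(t-1)})$. Since $M_t\zeta^{(t)}=M_{t-1}\zeta^{(t-1)}+\mu_tv^{(t)}$, it follows that

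$$
G_t(v^{(t)})-G_{t-1}(v^{(t)})\ge\mu_tH_t(v^{(t)})+M_{t-1}H_t(\zeta^{(t-1)})-M_tH_t(\zeta^{(t)})=0 .
$$

Apply (10) at time $t-1$ with $v=v^{(t)}$, and then use (9). This gives $P_t\ge P_{t-1}-2M_{t-1}\epsilon_{t-1}$. Because $\alpha_1=1$, we have $\zeta^{(1)}=v^{(1)}$ and $G_1(v^{(1)})=0$. Summing and applying (10) once more, we find for $\zeta\in\mathcal B\cap\operatorname{dom}J$ that

$$
G_t(\zeta)\ge-\tfrac1{16}|\Delta_1|_1^2-2\sum_{k=1}^tM_k\epsilon_k.\tag{11}
$$

**Step 4: conclusion.** For each $k$,

$$
H_k(\zeta)\le F_k(\zeta;v^{(k)})=\sum_i\ell_{h_k}(r_i(\zeta))-\sum_i\chi_{ki}(\zeta)s_i(v^{(k)}),
$$

and the last sum is nonnegative. For $k=1$, we have $s_i(v^{(1)})=\|\Delta_1\|_{[i]}^2$, $\hat\zeta^{(1)}=\zeta^{(0)}$ and $\chi_{1i}(\zeta)\ge e^{-1/18}\chi_{1i}(\zeta^{(0)})$. The last sum is then at least $|\Delta_1|_1^2/16$, which absorbs the first term in (11).

Finally, $F_t(\zeta^{(t)};\zeta)\ge\sum_i\ell(r_i(\zeta^{(t)}))$ by Lemma 2.1(a), and $\sum_k\mu_kJ(v^{(k)})\ge M_tJ(\zeta^{(t)})$ by convexity. Therefore (11) implies

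$$
M_t\phi(\zeta^{(t)})\le\sum_{k=1}^t\mu_k\sum_i\ell_{h_k}(r_i(\zeta))+M_tJ(\zeta)+2\sum_{k=1}^tM_k\epsilon_k .
$$

Since $M_k\epsilon_k\le c/6$ and $M_t\ge t^3/6$, this proves (5). The case $J(\zeta)=\infty$ is trivial. ∎

### S.3. Proofs of Corollary 3.1 and Theorem 3.2

From $\mu_k\alpha_k\le3k/2$ and $\mu_k\alpha_k^2\le9/2$, we get

$$
\log2\sum_{k=1}^t\frac{\mu_kh_k}{M_t}\le\frac{81B\log2}{t}\le\frac{57B}t,\qquad
\frac{\pi^2}6\sum_{k=1}^t\frac{\mu_kh_k^2}{M_t}\le\frac{1458\pi^2B^2}{t^2}\le\frac{120^2B^2}{t^2}.\tag{12}
$$

The logistic distribution has variance $\pi^2/3$, so Corollary 3.1 follows from (5) and (12).

For the check loss, (3) and (5) give

$$
\phi(\zeta^{(t)})-\phi(\zeta)\le\sum_{k=1}^t\frac{\mu_k}{M_t}\sum_iD_{h_k}(r_i(\zeta))+\frac{2c}{t^2}\qquad(\zeta\in\mathcal B).\tag{13}
$$

The function $D_h$ is positive, even and decreasing in $|r|$. It satisfies $D_h(0)=h\log2$ and $\int_0^\infty D_h=\pi^2h^2/12$.

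*Part (i).* We have

$$
\sum_iD_h(r_i(\zeta))=\int_0^\infty(-D_h'(s))\,\#\{i:|r_i(\zeta)|\le s\}\,ds\le Nh\log2+\frac{\kappa n\pi^2h^2}6 .
$$

Insert this into (13) and use (12).

*Part (ii).* Each $r_i(\zeta^\circ)$ has a density bounded by $\kappa$, so $ED_h(r_i(\zeta^\circ))\le\kappa\pi^2h^2/6$. The right side of (13) is nonnegative and involves neither $J$ nor $\zeta^{(0)}$. Take expectations and use (12).

*Part (iii).* The vector $\zeta^*$ is measurable in the responses, being the pointwise limit of the minimizers of $\phi+\|\cdot\|_2^2/k$. We use a version of the fact that a quantile fit is unchanged when a response moves without crossing it (Koenker 2005).

Fix $i$ and all responses except $y_i$. Let $\phi^+$ be $\phi$ with its $i$th loss term replaced by $\tau r_i(\zeta)$. Changing $y_i$ only adds a constant to $\phi^+$, so the closed convex set $S^+=\arg\min\phi^+$ does not depend on $y_i$.

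Suppose $r_i(\zeta^*)>0$. Then $\phi^+=\phi$ near $\zeta^*$. By convexity, $\zeta^*\in S^+$, and $S^+$ coincides with $\arg\min\phi$ near $\zeta^*$. Hence $\zeta^*$ minimizes the norm on $S^+$ locally, and so globally. It follows that $\zeta^*$ takes a single value on the set of $y_i$ for which $r_i(\zeta^*)>0$. On that set, $r_i(\zeta^*)$ is $y_i$ minus a constant, and (D) gives

$$
E\big[D_h(r_i(\zeta^*))\,I(r_i(\zeta^*)>0)\bigm|y_j,\ j\ne i\big]\le\kappa\int_0^\infty D_h=\frac{\kappa\pi^2h^2}{12}.\tag{14}
$$

The same argument with slope $\tau-1$ handles negative residuals. Thus

$$
E\sum_iD_h(r_i(\zeta^*))\le\frac{\kappa n\pi^2h^2}6+h\log2\cdot EN_0,
$$

and (6) follows from (12) and (13).

For the last assertion, fix a partition of the subjects into $K$ groups. The vectors $\zeta$ whose $\beta_i$ are constant on each group form a subspace $V$ of dimension $Kp+q$. Let $\mathcal I$ be a set of more than $Kp+q$ observations. Then $\{(a_i^T\zeta)_{i\in\mathcal I}:\zeta\in V\}$ lies in a hyperplane, which contains $(y_i)_{i\in\mathcal I}$ with probability zero by (D). There are finitely many partitions and sets $\mathcal I$, so the assertion follows. ∎

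### S.4. Proof of Corollary 3.2

Let $j^*$ be the first stage with $t_jh/A\ge R_\infty$. It ends after $2t_{j^*}-1\le1+4AR_\infty/h$ iterations in total. Apply (13) to this stage with $\zeta=\zeta^*$.

In every stage, $B/t_j=h$ and $2c/t_j^2=\delta$. By (12), the zero residuals contribute at most $57hN_0$. The stage $j^*$ is random, but it is a function of $\zeta^*$. Given the other responses, it is therefore constant on $\{r_i(\zeta^*)>0\}$, and also on $\{r_i(\zeta^*)<0\}$. So (14) applies with the bandwidths of stage $j^*$, and the nonzero residuals contribute at most $120^2\kappa nh^2$ in expectation.

To obtain (7), take $\delta=\varepsilon/3$ and

$$
h=\min\Big\{\frac1{120}\sqrt{\frac{\varepsilon}{3\kappa n}},\ \frac{\varepsilon}{171\,\mathrm{df}}\Big\}.\qquad∎
$$

### S.5. Proof of Proposition 4.1

Denote the errors by $e_{lk}$ and their layer means by $\bar e_l$. In Example 1, write $\bar\zeta_T=\zeta_T$.

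In both examples, only the responses of layer 1 depend on $\sigma$. They are at distance $2T-1>2t$ from the coefficients of layer $T$. The law of $\bar\zeta_T$ is therefore the same for both signs. For one of the signs,

$$
P(|\bar\zeta_T-\sigma|\ge1)\ge1/2.\tag{15}
$$

The $o_P(1)$ terms below refer to $m\to\infty$ and do not depend on the method.

*Example 1.* Let $u_l$ be the fitted value in layer $l$ minus its true value, so that $\sum_lu_l=\zeta_T-\sigma$. The mean loss in layer $l$ is $(2m)^{-1}\sum_k|e_{lk}-u_l|$. It converges to $\mathcal L(u_l)$, where $\mathcal L(u)=E|e_{11}-u|/2$. The convergence is uniform on $\mathbb R$, because the functions are uniformly Lipschitz and their difference is constant on each side of $[-1,1]$.

The function $\mathcal L$ is even and convex, and equals $(1+u^2)/4$ on $[-1,1]$. On the event in (15), Jensen's inequality gives

$$
\frac{\phi(\zeta)-\phi(\zeta^*)}n\ge\mathcal L(1/T)-\mathcal L(0)-o_P(1)=\frac1{4T^2}-o_P(1).
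$$

At $\zeta^*$, each $u_l$ is a sample median of the errors, so $\|\zeta^*\|_\infty=1+o_P(1)$. Almost surely each layer has at most one zero residual.

*Example 2.* The design is unit lower triangular, so $\phi(\zeta^*)=0$ and $N_0=n$. The solution is $\zeta^*_{lk}=\sigma+e_{lk}+\sum_{l'<l}\bar e_{l'}$, so $\|\zeta^*\|_\infty\le2+o_P(1)$. The residuals at $\zeta$ sum to $m(\sigma+\sum_l\bar e_l-\bar\zeta_T)$. On the event in (15), this gives $\phi(\zeta)\ge m(1-o_P(1))/2$, where $m=N_0/T$.

Both claims follow for large $m$. ∎

### S.6. Proof of Proposition 4.2

Put $\delta=1/(10\eta_1t)$, and note that $L_f=n$. On $[-2,2]$, the loss and all its Huber smoothings with $\eta\le\eta_1$ are affine, with slopes $O_P(\sqrt n)$ that do not depend on $\eta$. With probability tending to one, these slopes are at most $n\delta/2$ in absolute value. Then $\zeta^*=0$ and $N_0=0$.

While its points remain in $(0,2]$, the algorithm acts on an affine function with slope $G\in[n\delta/2,3n\delta/2]$. Write $\theta_k$ for its momentum parameters, called $\tau_k$ by CTKL. They satisfy $\theta_0=1$ and

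$$
\theta_k^2(\theta_k-1)=\theta_{k-1}^2(\theta_k+1),\qquad\eta_{k+1}=\frac{\theta_k\eta_k}{\theta_k+1}.
$$

The first identity gives $\theta_{k-1}^2\le\theta_k(\theta_k-1)\le(\theta_k-\frac12)^2$. Hence $\theta_k$ is increasing and $\theta_k\ge(k+2)/2$. Together, the two identities give

$$
\theta_k\eta_{k+1}=\eta_1\prod_{j=1}^k(1-\theta_j^{-2})^{-1/2}\le\eta_1\prod_{j\ge3}(1-4/j^2)^{-1/2}=\sqrt6\,\eta_1 .
$$

The increments $d_k=\zeta^{(k)}-\zeta^{(k-1)}$ satisfy $d_1=-\eta_1G/n$ and

$$
\theta_kd_{k+1}=(\theta_{k-1}-1)d_k-\theta_k\eta_{k+1}G/n .
$$

By induction, $|d_k|\le\sqrt6\,\eta_1G/n<0.4/t$. All points used in the first $t$ iterations therefore lie in $[0.6,1.4]$, which justifies the affine recursion. Consequently $\phi(\zeta^{(t)})-\phi(0)\ge n\delta/4=n/(40\eta_1t)$. ∎

## References

Applegate, D., Hinder, O., Lu, H., and Lubin, M. (2023), "Faster First-Order Primal-Dual Methods for Linear Programming Using Restarts and Sharpness," *Mathematical Programming*, 201, 133–184.

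Chambolle, A., and Darbon, J. (2009), "On Total Variation Minimization and Surface Evolution Using Parametric Maximum Flows," *International Journal of Computer Vision*, 84, 288–307.

Chambolle, A., and Pock, T. (2011), "A First-Order Primal-Dual Algorithm for Convex Problems With Applications to Imaging," *Journal of Mathematical Imaging and Vision*, 40, 120–145.

Chen, J., Tran-Dinh, Q., Kosorok, M. R., and Liu, Y. (2021), "Identifying Heterogeneous Effect Using Latent Supervised Clustering With Adaptive Fusion," *Journal of Computational and Graphical Statistics*, 30, 43–54.

Cohen, M. B., Sidford, A., and Tian, K. (2021), "Relative Lipschitzness in Extragradient Methods and a Direct Recipe for Acceleration," in *ITCS*, arXiv no. 2011.06572.

Cutkosky, A. (2019), "Anytime Online-to-Batch, Optimism and Acceleration," in *ICML*.

Fernandes, M., Guerre, E., and Horta, E. (2021), "Smoothing Quantile Regressions," *Journal of Business & Economic Statistics*, 39, 338–357.

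Hochbaum, D. S. (2001), "An Efficient Algorithm for Image Segmentation, Markov Random Fields and Related Problems," *Journal of the ACM*, 48, 686–701.

Jambulapati, A., Sidford, A., and Tian, K. (2019), "A Direct Õ(1/ε) Iteration Parallel Algorithm for Optimal Transport," in *NeurIPS*.

Jambulapati, A., and Tian, K. (2023), "Revisiting Area Convexity: Faster Box-Simplex Games and Spectrahedral Generalizations," arXiv no. 2303.15627.

Jang, U., Das Gupta, S., and Ryu, E. K. (2023), "Computer-Assisted Design of Accelerated Composite Optimization Methods: OptISTA," arXiv no. 2305.15704.

Koenker, R. (2005), *Quantile Regression*, Cambridge University Press.

Li, H., and Wang, X. (2026), "A Near-Optimal Total Complexity for the Inexact Accelerated Proximal Gradient Method via Quadratic Growth," arXiv no. 2604.04551.

Li, Y., and Zhu, J. (2008), "L1-Norm Quantile Regression," *Journal of Computational and Graphical Statistics*, 17, 163–185.

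Nesterov, Y. (2005), "Smooth Minimization of Non-Smooth Functions," *Mathematical Programming*, 103, 127–152.

Ouyang, Y., and Xu, Y. (2021), "Lower Complexity Bounds of First-Order Methods for Convex-Concave Bilinear Saddle-Point Problems," *Mathematical Programming*, 185, 1–35.

Portnoy, S., and Koenker, R. (1997), "The Gaussian Hare and the Laplacian Tortoise," *Statistical Science*, 12, 279–300.

Rakhlin, A., and Sridharan, K. (2013), "Optimization, Learning, and Games With Predictable Sequences," in *NeurIPS*.

Shalev-Shwartz, S., and Zhang, T. (2013), "Stochastic Dual Coordinate Ascent Methods for Regularized Loss Minimization," *Journal of Machine Learning Research*, 14, 567–599.

Sherman, J. (2017), "Area-Convexity, ℓ∞ Regularization, and Undirected Multicommodity Flow," in *STOC*.

Tan, K. M., Wang, L., and Zhou, W.-X. (2022), "High-Dimensional Quantile Regression: Convolution Smoothing and Concave Regularization," *Journal of the Royal Statistical Society, Series B*, 84, 205–233.

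Tran-Dinh, Q. (2017), "Adaptive Smoothing Algorithms for Nonsmooth Composite Convex Minimization," *Computational Optimization and Applications*, 66, 425–451.

Xu, Y., Yan, Y., Lin, Q., and Yang, T. (2016), "Homotopy Smoothing for Non-Smooth Problems With Lower Complexity Than O(1/ε)," in *NeurIPS*.
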